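# Dual quaternion $H_\infty$ kinematic control attains the linear optimum under delayed and sampled noise-free measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the best global $H_\infty$ performance of a task-space kinematic controller whose pose measurements are exact and time-stamped, but delayed or sampled with bounded age. We assume that the commanded twist can be realized, measure disturbances in the tool frame, and weight all axes equally. We prove that a weighted quadratic bound on the pose error and the corrective twist can be met, for disturbances of any size, if and only if a linear controller meets it for a scalar integrator. An explicit construction converts every such linear design into a dual quaternion controller without loss. If the maximal age of the available measurement is $h>0$ and a constant $\rho>0$ weights the effort, the optimal attenuation is the root $\gamma>2h/\pi$ of $\gamma\cos(h/\gamma)=\rho$. A finite-memory orientation controller approaches the performance of any finite-impulse-response design at the sampling instants. Two counterexamples show that linear performance can be lost with sensor noise, or when disturbances are measured as inertial twists.

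## 1. Introduction

A task-space kinematic controller must keep the end-effector near a desired pose although disturbances move the tool, and although it learns of these motions late. Unit dual quaternions describe the pose without representation singularities. However, disturbances then act through a noncommutative product, so linear $H_\infty$ theory does not apply directly.

Figueredo et al. (2021) overcame this difficulty for instantaneous feedback, with a proportional law that achieves any prescribed attenuation. They also pointed out that sampling and the inner loop limit the usable gain. Delayed $H_\infty$ attitude control has been studied through linear matrix inequalities (Vilela et al., 2015; Cavalcanti et al., 2016). Those works allow unknown delays, but give sufficient conditions for a fixed controller structure. Aslam and Haydar (2021) obtained inverse optimality on the rotation group, with a cost fitted to the controller and no delay. For linear plants, by contrast, the exact limits imposed by delay and sampling are known (Foias et al., 1986; Meinsma and Zwart, 2000; Mirkin, 2017).

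To our knowledge, no corresponding exact result is available for rigid motions. Linearization describes only small disturbances. It does not tell whether large, noncommuting rotations force a worse attenuation, or how to make a dynamic linear design valid on the whole group.

### 1.1. Statement of contributions

We show that the multiplicative structure costs nothing in $H_\infty$ performance. The setting is that of Section 3: noise-free, time-stamped measurements of bounded age, realizable twist commands, tool-frame disturbances and scalar weights. The contributions are:

1. An equivalence between the global problem, over all nonlinear controllers, and the scalar linear problem, with an explicit conversion of every linear design (Theorem 1).
2. A proof that samples are as useful as the whole history up to the latest sample, when the disturbance derivative is not weighted (Theorem 2).
3. The exact trade-off between attenuation, effort and measurement age for constant weights (Theorem 3).
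4. A finite-memory, discrete-time orientation controller with an explicit and arbitrarily small loss (Theorem 4).

The geometric tool is the Riemannian submersion from a Hilbert space onto a compact Lie group studied by Terng and Thorbergsson (1995). Lebedeva et al. (2019) used quotients of Hilbert space to transfer distance inequalities to such groups. Our step is to observe that horizontal lifting is causal, and can therefore carry feedback designs.

The converse uses the distance formula of Arveson (1975). For linear time-invariant plants, the fact that nonlinear controllers do not help goes back to Khargonekar and Poolla (1986). Theorem 2 follows the worst-case reconstruction idea of Başar and Bernhard (1995). The scalar problem behind Theorem 3 belongs to the linear theory cited above, and we solve it only for completeness.

## 2. Preliminaries

Let $\mathbb H_p\cong\mathbb R^3$ be the pure quaternions and $\mathbb S^3$ the unit quaternions. For $\xi\in\mathbb H_p$, the element $e^{\xi/2}$ is the rotation by $|\xi|$ about $\xi$. The angle between two orientations is
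$$d(r_1,r_2)=2\arccos|\mathrm{Re}(r_1^*r_2)|\in[0,\pi].$$
This metric on rotations ignores signs and is invariant under left and right multiplication. The distance between the ends of a path is at most $\int2|\dot r|\,dt$.

A pose is a unit dual quaternion $\underline x=r+\frac12\varepsilon pr$, where $r\in\mathbb S^3$, $p\in\mathbb H_p$ and $\varepsilon^2=0$. For $\omega,\nu\in\mathbb H_p$,
$$\dot{\underline x}=\tfrac12\underline x(\omega+\varepsilon\nu)\quad\Longleftrightarrow\quad\dot r=\tfrac12r\omega,\quad\dot p=r\nu r^*.\tag{1}$$

### 2.1. Rotations as Images of a Hilbert Space

Let $\mathcal Y=L_2([0,1],\mathbb H_p)$, with norm $\|\cdot\|$. For $Y\in\mathcal Y$, define $g_Y:[0,1]\to\mathbb S^3$ and $\Phi(Y)$ by
$$\partial_\sigma g_Y=\tfrac12Yg_Y,\qquad g_Y(0)=1,\qquad\Phi(Y)=g_Y(1).\tag{2}$$
The next lemma is the quaternion form of the Terng–Thorbergsson submersion. Appendix A gives a direct proof.

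**Lemma 1.**

*(a) For $Y,Y'\in\mathcal Y$, we have $d(\Phi(Y),\Phi(Y'))\le\int_0^1|Y-Y'|\,d\sigma\le\|Y-Y'\|$.*

*(b) Let $U:[0,\infty)\to\mathcal Y$ be locally integrable and $\hat X(t)=\int_0^tU$. Then $\hat r=\Phi(\hat X)$ solves $\dot{\hat r}=\frac12\hat r\Omega$, $\hat r(0)=1$, where*
$$\Omega=\int_0^1g_{\hat X}^*\,U\,g_{\hat X}\,d\sigma,\qquad|\Omega|\le\|U\|.\tag{3}$$

*(c) Given a locally integrable $\omega:[0,\infty)\to\mathbb H_p$, define*
$$\partial_tf=\tfrac\sigma2f\omega,\quad f(0,\sigma)=1,\qquad V=f\omega f^*,\qquad X(t)=\int_0^tV.\tag{4}$$
*Then $g_{X(t)}=f(t,\cdot)$ and $\|V(t)\|=|\omega(t)|$. If $\omega$ is locally absolutely continuous, so is $V$, and $\|\dot V(t)\|=|\dot\omega(t)|$.*

*(d) For $Y,W\in\mathcal Y$, we have $\Phi(Y+W)=\Phi(Y)\,\Phi(g_Y^*Wg_Y)$.*

### 2.2. A Distance Formula

Arveson (1975) proved the following for a totally ordered family of closed subspaces $\mathcal L$ of a Hilbert space. The distance from a bounded operator $T$ to the operators that leave every $\mathcal L$ invariant is $\sup_{\mathcal L}\|(I-P_{\mathcal L})TP_{\mathcal L}\|$, where $P_{\mathcal L}$ is the orthogonal projection. The distance is attained, by weak operator compactness. The real case follows by complexifying and taking real parts.

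**Lemma 2.** *Let $(\mathcal M_t)$ and $(\mathcal N_t)$ be decreasing families of closed subspaces of Hilbert spaces $\mathcal V$ and $\mathcal Z$. Let $A:\mathcal V\to\mathcal Z$ be bounded and linear, with $\mathrm{dist}(AV,\mathcal N_t)\le\|V\|_{\mathcal V}$ for all $t$ and all $V\in\mathcal M_t$. Then some bounded linear $Q$ satisfies $\|A-Q\|\le1$ and $Q\mathcal M_t\subset\mathcal N_t$ for all $t$.*

*Proof.* Apply the formula on $\mathcal V\oplus\mathcal Z$ to $T(V,z)=(0,AV)$ and the subspaces $\mathcal M_t\oplus\mathcal N_t$. Take for $Q$ the block from $\mathcal V$ to $\mathcal Z$ of a nearest operator. ∎

## 3. Disturbances, Delays and Sampling

We use the disturbed kinematics of Figueredo et al. (2021),
$$\dot{\underline x}=\tfrac12(\underline\xi_N+\underline v_w+\underline v_c)\underline x,\qquad\mathrm{vec}_6\,\underline\xi_N=J\dot q,$$
where $\underline v_w$ and $\underline v_c$ represent twist and pose uncertainties. The desired pose is known and satisfies $\dot{\underline x}_d=\frac12\underline\xi_d\underline x_d$. We assume that $\underline\xi_N$ can be assigned freely. This is done by $\dot q=J^+\mathrm{vec}_6\,\underline\xi_N$ as long as $J$ has full row rank.

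### 3.1. Tracking Error Definition

Define the error, the corrective twist and the tool-frame disturbance by
$$\tilde{\underline x}=\underline x_d^*\underline x,\qquad\underline u=\underline x_d^*(\underline\xi_d-\underline\xi_N)\underline x_d=\omega_u+\varepsilon\nu_u,\qquad\underline v=\underline x^*(\underline v_w+\underline v_c)\underline x=\omega+\varepsilon\nu.$$
Thus $|\omega|$ and $|\nu|$ are the angular and linear speeds that the disturbance gives to the tool frame. Differentiation yields
$$\dot{\tilde{\underline x}}=\tfrac12(\tilde{\underline x}\,\underline v-\underline u\,\tilde{\underline x}).\tag{5}$$
We regard $\underline v$ as an arbitrary input and take $\tilde{\underline x}(0)=1$. Remark 2 treats other initial errors.

The solution of (5) is $\tilde{\underline x}=\hat{\underline b}^*\underline b$, where
$$\dot{\underline b}=\tfrac12\underline b\,\underline v,\qquad\dot{\hat{\underline b}}=\tfrac12\hat{\underline b}\,\underline u,\qquad\underline b(0)=\hat{\underline b}(0)=1.\tag{6}$$
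From now on, $(r,p)$ and $(\hat r,\hat p)$ denote the rotations and translations of $\underline b$ and $\hat{\underline b}$. The angle between the actual and desired tool frames is $\theta=d(r,\hat r)$, and the distance between their origins is $|p-\hat p|$.

### 3.2. Available Information

The controller knows $\hat{\underline b}$ from its own commands. Measuring the pose is therefore equivalent to measuring $\underline b=\hat{\underline b}\tilde{\underline x}$.

Let $\tau(t)\in[0,t]$ be a nondecreasing function that gives the time stamp of the latest information usable at time $t$. Known computation and input delays are included in $\tau$. We assume that the *maximal age*
$$h=\sup_{t\ge0}\,(t-\tau(t))$$
is positive and finite.

A *history controller* is any map from disturbances to locally square-integrable commands such that $\underline u|_{[0,t]}$ depends only on $\underline b|_{[0,\tau(t)]}$. No continuity or finite dimensionality is required.

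For sampled measurements, let $0=t_0<t_1<\cdots$ tend to infinity. The sample $\underline b(t_k)$ arrives at time $a_k\ge t_k$, where $0=a_0\le a_1\le\cdots$. Lost samples are omitted from the list. Then $\tau(t)=\max\{t_k:a_k\le t\}$ and $h=\sup_k(a_{k+1}-t_k)$. A *sample controller* is a history controller that uses only the samples received.

### 3.3. Performance Under Delays and Disturbances

Let $w_1,w_2,w_3$ be measurable functions of time, each lying between two positive constants. Let $w_4$ be either another such function or identically zero. Denote by $\mathcal V$ the completion of $C_c^\infty(0,\infty)$ in the norm
$$\|V\|_{\mathcal V}^2=\int_0^\infty(w_3V^2+w_4\dot V^2)\,dt.$$
Thus $\mathcal V=L_2$ if $w_4=0$, and $\mathcal V=H^1_0$ otherwise. The second case provides a first-order frequency weight on the disturbance.

**Definition 1.** A controller achieves robust performance if
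$$\int_0^\infty\big(w_1\theta^2+w_2|\omega_u|^2\big)dt\le\int_0^\infty\big(w_3|\omega|^2+w_4|\dot\omega|^2\big)dt,\tag{7}$$
$$\int_0^\infty\big(w_1|p-\hat p|^2+w_2|\nu_u|^2\big)dt\le\int_0^\infty\big(w_3|\dot p|^2+w_4|\ddot p|^2\big)dt\tag{8}$$
whenever the coordinates of $\omega$ and $\dot p$ belong to $\mathcal V$.

Here $|\dot p|=|\nu|$ by (1). There is no restriction on the size of the disturbance.

**Definition 2.** A *linear design* is a linear map $K:\mathcal V\to L_2$ with two properties. First, $U=KV$ vanishes on $[0,t]$ whenever $V$ vanishes on $[0,\tau(t)]$. Second, the scalar plant $\dot E=V-U$, $E(0)=0$, satisfies
$$\int_0^\infty(w_1E^2+w_2U^2)\,dt\le\|V\|_{\mathcal V}^2\qquad\text{for all }V\in\mathcal V.\tag{9}$$

A linear design acts on $\mathbb H_p$-valued and $\mathcal Y$-valued signals through their coordinates in an orthonormal basis. Summing over the coordinates shows that (9) also holds for these signals, with norms in place of absolute values.

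## 4. $H_\infty$ Control Strategies

The frame $f(\cdot,\sigma)$ in (4) turns at the fraction $\sigma$ of the angular velocity of the disturbance. Our controller runs a copy of the linear design in each of these frames and composes the outputs through (2).

**Theorem 1 (Lossless transfer).** *In the setting of Section 3, the following are equivalent:*

1. *Some history controller satisfies (7) for all disturbances, or (8) for all disturbances.*
2. *A linear design exists.*
3. *Some history controller achieves robust performance.*

*Given any linear design $K$, statement 3 holds for the controller*
$$\omega_u=\int_0^1g_{\hat X}^*\,U\,g_{\hat X}\,d\sigma,\qquad\nu_u=\hat r^*(K\dot p)\,\hat r,\tag{10}$$
*where $V$ is given by (4), $U=KV$ and $\hat X(t)=\int_0^tU$.*

*Proof.* Statement 3 clearly implies statement 1.

**(Sufficiency: 2 implies 3)** By (4), $V|_{[0,\tau(t)]}$ is determined by $\underline b|_{[0,\tau(t)]}$. Hence so are $U$, $\hat X$, $\omega_u$, $\hat r$ and $\nu_u$ on $[0,t]$. Thus (10) is a history controller.

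Lemma 1(b) gives $\hat r=\Phi(\hat X)$. Since $f(\cdot,1)$ and $r$ solve the same initial value problem, Lemma 1(c) gives $r=\Phi(X)$. Put $E=X-\hat X$, so that $\dot E=V-U$. By Lemma 1, at almost every instant,
$$\theta\le\|E\|,\qquad|\omega_u|\le\|U\|,\qquad\|V\|=|\omega|.\tag{11}$$
If $w_4\ne0$, we also have $V(0)=0$ and $\|\dot V\|=|\dot\omega|$. The $\mathcal Y$-valued form of (9) now gives (7). By (1) and (10), $\dot{\hat p}=K\dot p$ and $|\nu_u|=|\dot{\hat p}|$. The $\mathbb H_p$-valued form of (9) gives (8).

**(Reduction to scalar signals)** Assume statement 1. Let $\mathcal Z$ be the space of pairs $(E,U)\in L_2\times L_2$, with squared norm equal to the left side of (9). Let $\mathcal M_t\subset\mathcal V$ consist of the signals that vanish on $[0,\tau(t)]$.

Fix $t$ and $V\in C_c^\infty(\tau(t),\infty)$, and put $X=\int_0^{\cdot}V$. We claim that some pair $(E,U)$ satisfies
$$E=\int_0^{\cdot}(V-U),\qquad U=0\text{ on }[0,t],\qquad\|(E,U)\|_{\mathcal Z}\le\|V\|_{\mathcal V}.\tag{12}$$

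Suppose that the controller satisfies (7). Choose $\alpha>0$ with $\alpha\sup|X|\le\pi/2$. Apply the disturbance $\omega=\alpha V\hat\imath$, $\nu=0$, for which $r=e^{\alpha X\hat\imath/2}$. The function
$$\phi(y)=d(y,e^{-\pi\hat\imath/4})-\pi/2$$
is 1-Lipschitz, with $\phi(1)=0$ and $\phi(r)=\alpha X$. Set
$$U=\alpha^{-1}\tfrac{d}{dt}\phi(\hat r),\qquad E=\alpha^{-1}\big(\phi(r)-\phi(\hat r)\big).$$
Then the first relation in (12) holds. Also $|E|\le\theta/\alpha$ and $|U|\le|\omega_u|/\alpha$, so (7) gives the third.

For the zero disturbance, (7) forces $\omega_u=0$. The chosen disturbance vanishes on $[0,\tau(t)]$, so it too produces $\omega_u=0$ on $[0,t]$. This gives the second relation.

If the controller satisfies (8) instead, apply $\omega=0$, $\nu=V\hat\imath$. The same reasoning proves (12) for the first coordinates of $p-\hat p$ and $\dot{\hat p}$.

**(Necessity: 1 implies 2)** Extend signals by zero to negative times. Define a bounded operator $A:\mathcal V\to\mathcal Z$ and closed subspaces $\mathcal N_t$ by
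$$(AV)(t)=\Big(\int_{t-h}^tV,\ V(t-h)\Big),\qquad\mathcal N_t=\Big\{(E,U)\in\mathcal Z:E=-\!\int_0^{\cdot}U,\ U=0\text{ on }[0,t]\Big\}.$$
For $V\in\mathcal M_t$, the pair $AV$ satisfies the first two relations in (12), because $t\le\tau(t)+h$. Its difference from the pair in (12) therefore lies in $\mathcal N_t$. Hence $\mathrm{dist}(AV,\mathcal N_t)\le\|V\|_{\mathcal V}$ on $C_c^\infty(\tau(t),\infty)$, and by density on $\mathcal M_t$.

Take $Q$ from Lemma 2, and write $(A-Q)V=(E,KV)$. Since $\mathcal M_0=\mathcal V$, we have $QV\in\mathcal N_0$, so $E=\int_0^{\cdot}(V-KV)$. The inclusions $Q\mathcal M_t\subset\mathcal N_t$ give the causality required in Definition 2. Finally, $\|A-Q\|\le1$ gives (9). ∎

The two channels of (10) can use different weights and different designs. No choice of quaternion sign enters (10).

The lift (4) depends on the whole path of $r$, so it cannot be computed from samples. This difficulty is removed by lifting the worst path that is compatible with them.

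**Theorem 2 (Sampled measurements).** *Let $w_4=0$, and let $\tau$ come from a sampling schedule as in Section 3.2. A sample controller achieving robust performance exists if and only if a linear design exists.*

*Proof.* Necessity follows from Theorem 1. For sufficiency, we feed (10) with a reconstructed path $(r^\sharp,p^\sharp)$ in place of $(r,p)$.

**(Reconstruction)** Suppose that $r^\sharp$ has been built on $[0,t_k]$ from the samples up to $t_k$, with $r^\sharp(t_k)=\pm r(t_k)$. For $t<a_{k+1}$ we have $\tau(t)\le t_k$. The response $\hat r$ of (10) on $[0,a_{k+1}]$ is therefore independent of how $r^\sharp$ continues. In particular, $\hat r$ is already fixed on $I_k=[t_k,t_{k+1}]$.

When the next sample arrives, continue $r^\sharp$ by a maximizer of
$$F_k(y)=\int_{I_k}\big(w_1\,d(y,\hat r)^2-4w_3|\dot y|^2\big)dt\tag{13}$$
over the $H^1$ paths in $\mathbb S^3$ from $r^\sharp(t_k)$ to $\pm r(t_{k+1})$.

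A maximizer exists. Since $d\le\pi$, a maximizing sequence is bounded in $H^1$, and a subsequence converges uniformly and weakly in $H^1$. The first term of (13) converges along it, and the subtracted energy is weakly lower semicontinuous. Fixing a choice among the maximizers defines a sample controller for the orientation.

**(Disturbance attenuation)** Up to sign, the true path competes in (13). Hence $F_k(r)\le F_k(r^\sharp)$ for every $k$. Let $\omega^\sharp$ be the angular velocity of $r^\sharp$. Summation gives
$$\int_0^{t_n}\!\big(w_1\theta^2+w_2|\omega_u|^2-w_3|\omega|^2\big)dt\le\int_0^{t_n}\!\big(w_1d(r^\sharp,\hat r)^2+w_2|\omega_u|^2-w_3|\omega^\sharp|^2\big)dt.$$
The right side is nonpositive, by (7) for the path $r^\sharp$ held constant after $t_n$. Letting $n\to\infty$ proves (7) for the true path.

**(Position)** Build $p^\sharp$ in the same way, maximizing $\int_{I_k}(w_1|y-\hat p|^2-w_3|\dot y|^2)dt$ over the paths from $p(t_k)$ to $p(t_{k+1})$. Only the existence of a maximizer needs a new argument.

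Apply (8) to $p^\sharp$ continued by $y$ and then held constant. This bounds the functional above by $\int_0^{t_k}w_3|\dot p^\sharp|^2dt$. Write $y$ as an affine path plus $z\in H_0^1(I_k)$, and use the squared norm $\int w_3|\dot z|^2dt$. The functional becomes
$$c+2\langle l,z\rangle-\langle(I-C)z,z\rangle,$$
with $C$ compact and self-adjoint. Boundedness implies $I-C\ge0$ and $l\perp\ker(I-C)$. By the Fredholm alternative, $(I-C)z=l$ has a solution, and this solution is a maximizer. ∎

For constant weights, the optimal level has a closed form.

**Theorem 3 (Optimal attenuation).** *Let $(w_1,w_2,w_3,w_4)=(1,\rho^2,\gamma^2,0)$ with $\rho,\gamma>0$. Let $\gamma_*$ be the unique solution in $(2h/\pi,\infty)$ of*
$$\gamma_*\cos(h/\gamma_*)=\rho.\tag{14}$$
*For history controllers and for sample controllers, and for every schedule of maximal age $h$, robust performance is achievable if and only if $\gamma\ge\gamma_*$. The same threshold holds for (7) alone. An optimal linear design is*
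$$K(s)=\frac{\gamma_*}{\rho}\,\frac{e^{-sh}}{(s+\lambda)\Psi(s)},\qquad\lambda=\sqrt{\rho^{-2}-\gamma_*^{-2}},\tag{15}$$
*where $\Psi$ is the Laplace transform of*
$$\psi(t)=\begin{cases}\cos(t/\gamma_*),&0\le t\le h,\\(\rho/\gamma_*)\,e^{-\lambda(t-h)},&t>h.\end{cases}\tag{16}$$

*Proof.* The left side of (14) increases from $0$ to $\infty$ on $(2h/\pi,\infty)$. Thus $\gamma_*$ is well defined, exceeds $\rho$, and depends continuously on $h$. By Theorems 1 and 2, it suffices to decide when a linear design exists.

**(Achievability)** Appendix B shows that $e^{sh}K(s)$ and $(1-K(s))/s$ are bounded and analytic in the right half-plane. It also shows that, on the imaginary axis,
$$\big|(1-K)/s\big|^2+\rho^2|K|^2=\gamma_*^2.\tag{17}$$
Thus $K$ is causal with delay $h$, which is compatible with $\tau(t)\ge t-h$. Parseval's identity gives (9) for $\gamma\ge\gamma_*$.

**(Optimality)** Let a linear design of level $\gamma$ be given. Choose $t$ with $h'=t-\tau(t)>0$. Form $\gamma'$ and $\psi$ from (14) and (16) with $h'$ in place of $h$, and put $\chi=\psi\mathbf 1_{(h',\infty)}$.

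Move the time origin to $\tau(t)$, and apply $V=\psi$ from that instant on. Then $E(0)=0$ and $U=0$ on $[0,h']$. Integration by parts and the Cauchy–Schwarz inequality give
$$\|\psi\|_2^2=\int_0^\infty\psi(\dot E+U)=\int_0^\infty(-\dot\psi E+\chi U)\le\big(\|\dot\psi\|_2^2+\rho^{-2}\|\chi\|_2^2\big)^{1/2}\gamma\|\psi\|_2.$$
By (B.2) with zero shift, the square root equals $\|\psi\|_2/\gamma'$. Hence $\gamma\ge\gamma'$. Letting $h'\to h$ completes the proof. ∎

The optimal controller needs the bound $h$ and the time stamps, but no advance knowledge of the schedule. For periodic sampling, $h$ is the period plus the latency.

As $\rho\to0$, the level $\gamma_*$ tends to $2h/\pi$. For comparison, under a constant delay $h$ the proportional law of Figueredo et al. (2021) linearizes to $\dot E(t)=V(t)-kE(t-h)$. This system is asymptotically stable only for $0<k<\pi/(2h)$. Its gains at the frequencies $0$ and $\pi/(2h)$ are $1/k$ and $1/(\pi/(2h)-k)$. The larger of these is at least $4h/\pi$, twice the optimal limit.

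**Remark 1 (Quaternion error).** Figueredo et al. measure orientation by the imaginary part of the error quaternion, whose norm is $\sin(\theta/2)$. Theorems 1–3 remain true with $2\sin(\theta/2)$ in place of $\theta$ in (7). Sufficiency follows from $2\sin(\theta/2)\le\theta$.

For necessity, consider the reduction to scalar signals. The modified inequality and $|\dot\theta|\le|\omega|+|\omega_u|$ make both $\|\theta\|_2$ and $\|\dot\theta\|_2$ of order $\alpha$. Hence $\sup\theta=O(\alpha)$, and the bound in (12) holds up to a factor $1+O(\alpha^2)$. Letting $\alpha\to0$ recovers $\mathrm{dist}(AV,\mathcal N_t)\le\|V\|_{\mathcal V}$.

**Remark 2 (Initial errors).** Suppose that $\tilde{\underline x}(0)$ has rotation $r_0=\pm e^{\delta/2}$, with $|\delta|\le\pi$, and translation $p_0$. Suppose that this first measurement is received at time $t_*$. Put $\beta(t)=1-e^{-\kappa\max(0,t-t_*)}$, where $\kappa>0$. In place of $\hat r$ and $\hat p$, command
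$$e^{\beta\delta/2}\hat r\qquad\text{and}\qquad\beta p_0+r_0\hat pr_0^*.$$
The motion to be followed is now $(r_0r,\ p_0+r_0pr_0^*)$. By invariance of $d$, the errors increase by at most $(1-\beta)|\delta|$ and $(1-\beta)|p_0|$. The commanded speeds increase by at most $\dot\beta|\delta|$ and $\dot\beta|p_0|$. Without disturbances, $\hat r=1$ and $\hat p=0$. Every initial error then decays exponentially along a shortest rotation, without unwinding.

## 5. Practical Considerations

The position channel of (10) is an ordinary linear filter, but the orientation channel uses a continuum of frames. In discrete time, finitely many frames suffice up to a prescribed loss.

Let $r_k$ and $\hat r_k$ be the values of $r$ and $\hat r$ at periodic sampling instants. Write $r_k=\pm r_{k-1}e^{\delta_k/2}$ with $|\delta_k|\le\pi$, and set $r_k=1$ and $\delta_k=0$ for $k\le0$. A constant angular velocity over one period moves $\hat r_{k-1}$ to $\hat r_k$ along a shortest rotation. Consider a scalar finite-impulse-response law with a delay of $\ell\ge1$ periods,
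$$\hat X_{k+\ell}=X_k+\sum_{j=0}^mc_j(X_{k-j}-X_{k-j-1}).\tag{18}$$

Put $y_{k,0}=1$ and $y_{k,j}(\sigma)=e^{\sigma\delta_{k-j+1}/2}\cdots e^{\sigma\delta_k/2}$ for $j\ge1$. For an integer $N\ge1$, let $\sigma_i=(i-\frac12)/N$ and define
$$Z_k=\sum_{j=0}^mc_j\,y_{k,j}^*\,\delta_{k-j}\,y_{k,j},\qquad\hat r_{k+\ell}=r_k\,e^{Z_k(\sigma_N)/(2N)}\cdots e^{Z_k(\sigma_1)/(2N)}.\tag{19}$$
This law uses the last $m+1$ increments and $O((m+1)N)$ quaternion operations per step. Linear filtering of orientation increments appears in Lee and Shin (2002). Here the conjugations and the ordered product provide a global gain bound.

**Theorem 4 (Finite memory).** *Let $\rho\ge0$. Suppose that (18) satisfies*
$$\sum_k\big[(X_k-\hat X_k)^2+\rho^2(\hat X_k-\hat X_{k-1})^2\big]\le\gamma^2\sum_k(X_k-X_{k-1})^2$$
*for all real sequences $X_k$ that vanish for $k\le0$. Then (19) satisfies*
$$\sum_k\big[d(r_k,\hat r_k)^2+\rho^2d(\hat r_k,\hat r_{k-1})^2\big]\le\gamma_N^2\sum_k|\delta_k|^2,\qquad\gamma_N=\gamma+\frac{(1+2\rho)\pi}{4N}\sum_{j=0}^mj|c_j|.$$

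*Proof.* **(Exact law)** Apply (4) with $\omega=\delta_k$ on $(k-1,k]$. Then $f_k=f(k,\cdot)=e^{\sigma\delta_1/2}\cdots e^{\sigma\delta_k/2}$. The points $X_k=X(k)$ satisfy $\Phi(X_k)=\pm r_k$ and $X_k-X_{k-1}=f_k\delta_kf_k^*$.

Define $\hat X_k\in\mathcal Y$ by (18), and put $\bar r_k=\Phi(\hat X_k)$. Summing the scalar inequality over the coordinates and using Lemma 1(a) shows that $\bar r$ satisfies the desired inequality with constant $\gamma$. Since $f_{k-j}^*f_k=y_{k,j}$, Lemma 1(d) gives $\bar r_{k+\ell}=\pm r_k\Phi(Z_k)$.

**(Truncation)** The product in (19) is $\Phi(Z_k^N)$, where $Z_k^N$ is the step function with the midpoint values $Z_k(\sigma_i)$. We have $|\partial_\sigma y_{k,j}|\le j\pi/2$. Hence $Z_k$ is Lipschitz with constant $\pi\sum_jj|c_j||\delta_{k-j}|$. By Lemma 1(a),
$$d(\hat r_{k+\ell},\bar r_{k+\ell})\le\int_0^1|Z_k-Z_k^N|\,d\sigma\le\eta_k:=\frac\pi{4N}\sum_jj|c_j||\delta_{k-j}|.$$
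Replacing $\bar r$ by $\hat r$ thus increases the $k$th error by at most $\eta_{k-\ell}$, and the $k$th step by at most $\eta_{k-\ell}+\eta_{k-\ell-1}$. Young's inequality gives $\|\eta\|_{\ell_2}\le\frac\pi{4N}\big(\sum_jj|c_j|\big)\|\delta\|_{\ell_2}$. The triangle inequality completes the proof. ∎

## 6. Limits of the Equivalence

### 6.1. Disturbances measured in the inertial frame

Definition 1 of Figueredo et al. (2021) bounds the translation error by the dual part of the inertial disturbance twist. With $\underline x_d=1$, their translation error obeys
$$\dot{\tilde p}=(\omega_N+\omega_I)\times\tilde p+u'+v',\qquad\tilde p(0)=0,\tag{20}$$
where $\omega_N+\varepsilon u'$ is the inertial command and $\omega_I+\varepsilon v'$ is the inertial disturbance. Their bound holds with instantaneous feedback, but it cannot survive a delay. This is the reason for our choice of the tool frame.

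**Proposition 1.** *Let $h>0$, and let the command on $[0,t]$ depend only on the disturbance on $[0,\max(0,t-h)]$. Then there is no finite $\gamma$ for which (20) satisfies $\int_0^\infty|\tilde p|^2\le\gamma^2\int_0^\infty|v'|^2$ for all $\omega_I,v'\in L_2$.*

*Proof.* Suppose that $\gamma$ exists. The zero disturbance gives $\tilde p=0$, hence $u'=0$. Therefore $u'=0$ on $[0,h]$ for every disturbance. On that interval take $\omega_I=0$, and let $v'$ have norm $1/h$ and rotate with $\omega_N$. Then $|\tilde p(h)|=1$. Set $v'=0$ afterwards, so that $\int|v'|^2=1/h$.

Fix $n$ and consider $k=1,\dots,n$ in turn. The command on $[kh,(k+1)h]$ is determined by the disturbance up to $kh$. With no disturbance on this interval, the solution starting from $z$ is $R(t)z+m(t)$, where $R(t)$ is a rotation matrix. The mean of its squared norm over $z=\pm\tilde p(kh)$ is at least $|\tilde p(kh)|^2$. One of the two signs therefore gives a solution with
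$$\int_{kh}^{(k+1)h}|\tilde p|^2dt+(n-k)h\,|\tilde p((k+1)h)|^2\ge(n-k+1)h\,|\tilde p(kh)|^2.$$

The plus sign is realized by $\omega_I=0$. For the minus sign, use a short pulse of $\omega_I$ that makes a half turn about an axis perpendicular to $\tilde p(kh)$. The command is fixed and integrable on the interval, so a short enough pulse realizes the inequality up to an error $1/n$.

Summing over $k$ gives $\int|\tilde p|^2\ge nh-1$. This exceeds $\gamma^2/h$ for large $n$. ∎

### 6.2. Sensor noise

With sensor noise, linear performance can be lost in a single step. Consider a scalar displacement $X$ and a noisy reading $Y$. The correction $Y/2$ satisfies
$$(X-Y/2)^2\le\tfrac12\big(X^2+(X-Y)^2\big),$$
so the level $1/\sqrt2$ is achievable on the line.

**Proposition 2.** *If a map $y\mapsto\hat r(y)$ satisfies $d(r,\hat r(y))^2\le\gamma^2\big(d(1,r)^2+d(r,y)^2\big)$ for all rotations $r$ and $y$, then $\gamma\ge1$.*

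*Proof.* Take $y=\hat\imath$. Choose a unit quaternion $r$ in the span of $1$ and $\hat\imath$ that is orthogonal to $\hat r(y)$ in $\mathbb R^4$. Then $d(r,\hat r(y))=\pi$, while $d(1,r)+d(r,y)=\pi$. ∎

## 7. Further Discussions and Conclusions

Under the assumptions of Section 3, we have shown that: *a*) every scalar linear $H_\infty$ design has a dual quaternion counterpart with the same bound for disturbances of any size; *b*) no nonlinear or discontinuous controller does better than the best linear design; *c*) with constant weights on error and effort, delay, sampling and packet loss affect the optimum only through the maximal age of the measurement.

The results concern kinematic control, with effort measured in task space. They do not address singular configurations, joint limits, torque dynamics, delays without time stamps, or weights that distinguish between axes. The exact controller (10) is infinite-dimensional, and the bound for the finite law (19) concerns the sampling instants. Proposition 2 shows that sensor noise can separate the linear and nonlinear optima. We have not determined the optimal level of the dynamic problem with such noise.

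## Appendix A. Proof of Lemma 1

From (2) and $Y^*=-Y$,
$$\partial_\sigma(g_Y^*g_{Y'})=\tfrac12g_Y^*(Y'-Y)g_{Y'}.\tag{A.1}$$

**(a)** The path $g_Y^*g_{Y'}$ joins $1$ to $\Phi(Y)^*\Phi(Y')$. By (A.1), its angular speed is $|Y'-Y|$. This gives the first inequality, and the Cauchy–Schwarz inequality gives the second.

**(b)** Integration of (A.1) gives $\sup_\sigma|g_Y-g_{Y'}|\le\frac12\|Y-Y'\|$ and
$$\Phi(Y)^*\Phi(Y')-1=\tfrac12\int_0^1g_Y^*(Y'-Y)g_{Y'}\,d\sigma.$$
Thus $\hat r$ is locally absolutely continuous. Put $Y=\hat X(t)$ and $Y'=\hat X(t')$, divide by $t'-t$, and let $t'\to t$. At almost every $t$, the result is $\hat r^*\dot{\hat r}=\Omega/2$. Conjugation preserves norms, so $|\Omega|\le\int_0^1|U|\,d\sigma\le\|U\|$.

**(c)** The solution $f$ is smooth in the parameter $\sigma$, and
$$\partial_t\partial_\sigma f=\tfrac12f\omega+\tfrac\sigma2(\partial_\sigma f)\omega,\qquad\partial_tf^*=-\tfrac\sigma2\omega f^*.$$
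Hence $\partial_t\big((\partial_\sigma f)f^*\big)=\frac12f\omega f^*=\frac12V$. Integration in time gives $\partial_\sigma f=\frac12Xf$. Since $f(t,0)=1$, we obtain $f(t,\cdot)=g_{X(t)}$.

For every $\sigma$ we have $|V|=|\omega|$. If $\omega$ is locally absolutely continuous, then
$$\partial_tV=f\big(\tfrac\sigma2\omega^2+\dot\omega-\tfrac\sigma2\omega^2\big)f^*=f\dot\omega f^*.$$

**(d)** Put $Z=g_Y^*Wg_Y$. Then $\partial_\sigma(g_Yg_Z)=\frac12(Y+W)g_Yg_Z$, so $g_{Y+W}=g_Yg_Z$. ∎

## Appendix B. The scalar design

Put $\chi=\psi\mathbf 1_{(h,\infty)}$. Its Laplace transform is $\Xi(s)=(\rho/\gamma_*)e^{-sh}/(s+\lambda)$, so (15) reads $K=\gamma_*^2\rho^{-2}\,\Xi/\Psi$.

By (14), $\psi$ is continuous at $h$. Both of its one-sided derivatives there equal $-\gamma_*^{-1}\sqrt{1-\rho^2/\gamma_*^2}$. Moreover,
$$-\ddot\psi+\rho^{-2}\chi=\gamma_*^{-2}\psi,\qquad\psi(0)=1,\quad\dot\psi(0)=0.\tag{B.1}$$
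Multiply (B.1) by $\psi(t+a)$, with $a\ge0$, and integrate by parts. Since $\chi(t)\psi(t+a)=\chi(t)\chi(t+a)$,
$$\int_0^\infty\big(\dot\psi(t)\dot\psi(t+a)+\rho^{-2}\chi(t)\chi(t+a)\big)dt=\gamma_*^{-2}\int_0^\infty\psi(t)\psi(t+a)\,dt.\tag{B.2}$$
This is an identity between autocorrelations. Taking Fourier transforms gives, on the imaginary axis,
$$|1-s\Psi|^2+\rho^{-2}|\Xi|^2=\gamma_*^{-2}|\Psi|^2.\tag{B.3}$$

Next, $\Psi$ has no zero in the closed right half-plane. Indeed, $\Psi(0)>0$. The function $-\dot\psi$ is positive on $(0,\infty)$ and has integral one, so for $s\ne0$ with $\mathrm{Re}\,s\ge0$,
$$\mathrm{Re}\,(s\Psi(s))=\int_0^\infty(-\dot\psi(t))\big(1-\mathrm{Re}\,e^{-st}\big)dt>0.$$
By the Riemann–Lebesgue lemma, $(s+\lambda)\Psi(s)\to1$ at infinity in that half-plane. Hence $e^{sh}K(s)$ is bounded and analytic.

Finally, the Laplace transform of (B.1) gives
$$\frac{1-K}{s}=\gamma_*^2\,\frac{1-s\Psi}{\Psi}.$$
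The right side is bounded near zero, and the left side is bounded away from a neighborhood of zero. Combining this identity with (B.3) proves (17). ∎
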